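# Sharp limits of Gaussian universality in the storage problem of a quantum perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** The storage problem of a quantum perceptron with spherical weights asks for a unit vector $w$ in dimension $m$ such that $|x^\mu\cdot w|^2\ge\kappa$ for $\alpha m$ random inputs. A recent Comment argues that its capacity diverges as $\kappa\to0$, and that binary and Gaussian inputs are equivalent. I prove sharp bounds on how much the input law can matter as $m\to\infty$.

For symmetric isotropic log-concave inputs, with no independence between entries, the capacity is asymptotic to $\Gamma\sqrt{\pi/(8\kappa)}\,\log(1/\kappa)$ as $\kappa\to0$. In the phase-invariant complex case it is asymptotic to $\Gamma\kappa^{-1}\log(1/\kappa)$. The factor $\Gamma$ is fixed by the smallest central section of the input law. Its minimum is $1$, attained by the Gaussian, and its maximum is $\sqrt{6/\pi}$ (real) or $2$ (complex). For binary inputs the capacity is infinite up to $\kappa=1$ and at most $6$ beyond.

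Finally, for small $\kappa$ and real i.i.d. entries of mean zero and unit variance, the entropy has its Gaussian value for every law up to an explicit load $\alpha_*\approx1.40/\sqrt\kappa$. Binary inputs show that this load cannot be raised by more than $O(\sqrt\kappa)$.

## I. Introduction

For spherical weights, the quantum perceptron of Ref. [1] leads to the Gardner volume

$$
V=\nu\{w:\ |x^\mu\cdot w|^2\ge\kappa\ \text{ for }\mu=1,\dots,p\},\qquad p=\lfloor\alpha m\rfloor. \tag{1}
$$

Here $\nu$ is the uniform probability on the unit sphere, so the weights of [1] have been divided by $\sqrt m$. The inputs are independent copies of a random vector $x$. The problem is SAT if the set in (1) is non-empty, and its entropy is $s_m=m^{-1}\log V$.

The Comment [2] computes the replica-symmetric capacity of the real problem, which behaves as $3\sqrt{\pi/2}\,\kappa^{-3/2}$ at small $\kappa$. It warns that this is an approximation, because replica symmetry is broken. It also argues, by an expansion in $1/m$, that binary inputs give the same result as Gaussian ones. This note determines how far these conclusions extend:

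- With binary inputs the capacity jumps at $\kappa=1$, from infinity to at most $6$ (section III).
- With symmetric isotropic log-concave inputs, the leading term of the capacity at small $\kappa$ can be computed for every law. None attains the exponent $3/2$. The Gaussian has the smallest coefficient, and the cube, or the polydisc in the complex case, has the largest (section IV).
- With real i.i.d. entries and small $\kappa$, the largest load up to which the entropy is universal is of order $\kappa^{-1/2}$. I locate it within an error $O(\kappa^{1/2})$ (section V).

The closest earlier works are the replica and annealed calculations in [2,3]. For Gaussian inputs, Ref. [4] proves that the entropy is annealed under a second-moment condition, and finds its fluctuations. Ref. [5] gives a variational formula for Gaussian inputs and bounded continuous potentials. A logarithmic factor like the one found here occurs in the negative perceptron [6] and in the theory of $\varepsilon$-nets [7]. Universality is known for binary weights [8], and for risk minimization over weights whose projections $x\cdot w$ are asymptotically Gaussian [9]. The exponential cost of non-Gaussian projections of a cube was computed in [10], and I use the same parametrization in section V.

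Throughout, $\epsilon=\sqrt\kappa$, $L=\log(1/\epsilon)$, $z$ is a standard real Gaussian, and

$$u(w)=\mathbb P(|x\cdot w|<\epsilon).$$

Inputs and weights are both real ($b=1$), except in sections II and IV, where they may also both be complex ($b=2$). The symbols $o(\cdot)$ and "w.h.p." refer to $m\to\infty$ at fixed $\alpha$ and $\kappa$. The constants $c,C>0$, and those in $O(\cdot)$, are absolute. "Small $\kappa$" means below an absolute constant.

## II. Two lemmas on the addition of a constraint

Most of the lower bounds are obtained by adding the constraints one at a time, a strategy that I take from Talagrand and from Perkins and Xu [11]. Fix a region $\mathcal W$ of the sphere. For $A\subset\mathcal W$ of positive measure, let

$$X(A)=\frac{\nu\{w\in A:\ |x\cdot w|<\epsilon\}}{\nu(A)}$$

be the fraction removed by a fresh input. Then $\mathbb E X(A)^k$ is the probability that $k$ independent uniform replicas from $A$ all violate the new constraint.

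The squared distance of a uniform $w$ from a subspace $H$ has a Beta law. Hence, for fixed $\rho\in(0,1)$ and uniformly over $\dim H=O(\log m)$,

$$\nu\{\operatorname{dist}(w,H)\le\rho\}\le\rho^{bm}e^{o(m)}. \tag{2}$$

Let $k_m=\lceil3\log_2m\rceil$. Assume that there are a constant $K$ and a subspace $E$ of bounded dimension such that, for all $k\le k_m$ and $w^1,\dots,w^k\in\mathcal W$,

$$\mathbb P\big(|x\cdot w^j|<\epsilon\ \text{ for all }j\le k\big)\le\prod_{j\le k}\Big(\frac{K\epsilon}{D_j}\Big)^b. \tag{3}$$

Here $D_j$ is the distance of $w^j$ from $E+\operatorname{span}(w^1,\dots,w^{j-1})$.

**Lemma 1.** *Assume (3). Fix $\ell\ge0$ such that $\zeta:=(K\epsilon e^{\ell+1})^b\le1/4$. For large $m$, uniformly over $A\subset\mathcal W$ with $\nu(A)\ge e^{-b\ell m}$,*

$$\mathbb P(X(A)>1/2)\le m^{-2},\qquad \mathbb EX(A)^2\le\zeta^2+o(1).$$

*If $E=\{0\}$, then $\mathbb EX(A)^2\le(K\epsilon)^b\zeta+o(1)$.*

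*Proof.* Draw the replicas in turn. By (2), the conditional probability that $D_j\le e^{-\ell-1}$ is at most

$$e^{b\ell m}e^{-b(\ell+1)m+o(m)}\le e^{-m/2}.$$

Hence (3) gives $\mathbb EX^k\le\zeta^k+ke^{-m/2}$ for $k\le k_m$. Markov's inequality at $k=k_m$ gives the first claim, and $k=2$ gives the second. For the third, note that $D_1=1$ when $E=\{0\}$. ∎

Let $A_t$ be the set of $w\in\mathcal W$ that satisfy the first $t$ constraints. Fix $u\in[0,1/2]$, $\eta\ge0$ and $\gamma>0$. Call the time $t$ *good* if

$$\nu(A_t)\ge\nu(\mathcal W)(1-u)^te^{-2\eta t-\gamma m}. \tag{4}$$

**Lemma 2.** *Let $\mathcal G_t$ be events determined by the first $t$ inputs, which w.h.p. hold for all $t<p$. Suppose that, uniformly whenever $t<p$ is good and $\mathcal G_t$ holds, the fraction $X=X(A_t)$ satisfies, conditionally on the first $t$ inputs,*

$$\mathbb EX\le u+o(1),\qquad\mathbb E(X-u)^2\le\eta+o(1),\qquad\mathbb P(X>1/2)\le m^{-2}. \tag{5}$$

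*Then w.h.p. the time $p$ is good.*

*Proof.* Let $\tau$ be the first time that is not good, or at which $\mathcal G_t$ fails, or that equals $p$. Let $X_t$ be the fraction removed at step $t$, and put $Y_t=-\log(1-\min(X_t,1/2))$. Then

$$Y_t\le-\log(1-u)+\frac{X_t-u}{1-u}+2(X_t-u)^2 .$$

For $X_t\le1/2$ this is Taylor's formula, and beyond $1/2$ the right side increases. So for $t\le\tau$ the conditional mean of $Y_t$ is at most $-\log(1-u)+2\eta+o(1)$.

Subtracting the conditional means from $\sum_{t\le\tau}Y_t$ leaves a stopped martingale of variance at most $p$. It is w.h.p. below $\gamma m/2$. Also, w.h.p. $X_t\le1/2$ for all $t\le\tau$. On these events $\tau$ is good. Since w.h.p. no $\mathcal G_t$ fails, $\tau=p$. ∎

The events $\mathcal G_t$ are needed only in section V C. Elsewhere they are the sure event.

## III. Binary inputs

**Theorem 1.** *Let $x$ be uniform on $\{\pm1\}^m$.*

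*(a) For $\kappa\le1$ the problem is SAT at every load. For $\kappa<1$, large $m$ and every realization of the inputs,*

$$V\ge\bigg[\frac{c\,(1-\sqrt\kappa)}{\sqrt{\log(2+\alpha)}}\bigg]^m. \tag{6}$$

*(b) For every $\kappa>1$ and $\alpha\ge6$, the problem is w.h.p. UNSAT.*

*Proof.* (a) The coordinate vector $e_1$ is a solution for $\kappa\le1$. To prove (6), write $x^\mu=(x_1^\mu,y^\mu)$ and $n=m-1$, and let $g$ be a standard Gaussian vector in $\mathbb R^n$. Choose $T=C\sqrt{\log(2+\alpha)}$ so that $\mathbb P(|z|\le T)^\alpha\ge e^{-1/10}$.

By Šidák's inequality [12], the Gaussian measure of an intersection of centred slabs is at least the product of their measures. So with probability at least $e^{-m/10}$, all the inequalities $|y^\mu\cdot g|\le T\sqrt n$ hold. On the other hand, $\mathbb P(|g|<\sqrt n/2)\le e^{-0.3n}$. Hence a fraction at least $e^{-m/10}/2$ of the unit vectors $v\in\mathbb R^n$ satisfy $|y^\mu\cdot v|\le2T$ for all $\mu$.

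For such $v$ and $r\le r_0:=(1-\epsilon)/(1+2T)$, the weight $w=(\sqrt{1-r^2},rv)$ has

$$|x^\mu\cdot w|\ge1-r-2Tr\ge\epsilon .$$

Under $\nu$, the variables $r$ and $v$ are independent, and $r\le r_0$ has probability $r_0^me^{o(m)}$. This gives (6).

(b) I use a sample-compression argument [13]. It is enough to take $p=6m$. Suppose that $w$ is a solution, and let $\sigma^\mu=\operatorname{sign}(x^\mu\cdot w)$. The point $v$ of least norm in the polyhedron $\{v:\sigma^\mu x^\mu\cdot v\ge\epsilon\ \forall\mu\}$ has $0<|v|\le1$.

By the Kuhn–Tucker conditions and Carathéodory's theorem, $v$ is a non-negative combination of the normals of $k\le m$ active constraints. It is therefore also the point of least norm for those $k$ constraints alone.

Fix these $k$ indices and their signs. The resulting $v$ is independent of the other inputs. The Keller–Klein theorem [14] states that $\mathbb P(|x\cdot v|\le|v|)\ge1/2$ for every fixed $v$. If $|v|\le1<\epsilon$, each remaining input thus satisfies $|x^\mu\cdot v|\ge\epsilon$ with probability at most $1/2$. A union bound gives

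$$\mathbb P(\mathrm{SAT})\le\sum_{k\le m}\binom{6m}{k}2^k\,2^{-(6m-k)}\le\Big(\frac{6^6}{16\cdot5^5}\Big)^m\le0.94^m.\qquad∎$$

By (6), the infinite capacity below $\kappa=1$ comes with a finite entropy, so it cannot be dismissed as the effect of a null set of weights.

## IV. Log-concave inputs

Assume that $x$ has a log-concave density on $\mathbb R^m$ or $\mathbb C^m$, and that $\mathbb E|x\cdot w|^2=|w|^2$ for all $w$. Assume also that its law is invariant under multiplication by scalars of modulus one. Then $\sqrt b\,x$ is isotropic in $\mathbb R^{bm}$: it is centred, with identity covariance.

Let $f_w$ be the density of $x\cdot w$. The number $f_w(0)$ is the integral of the input density over the central hyperplane $x\cdot w=0$. Passing to a subsequence if necessary, define

$$f_*=\lim_{m\to\infty}\ \inf_{|w|=1}f_w(0),\qquad \Gamma=\frac{g_b}{f_*},\qquad u_*=v_b\,\epsilon^bf_* .$$

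Here $g_1=1/\sqrt{2\pi}$ and $g_2=1/\pi$ are the Gaussian values of $f_w(0)$, while $v_1=2$ and $v_2=\pi$.

**Theorem 2.** *There is an absolute constant $C_0$ such that, for small $\kappa$ and every such sequence of laws, the problem is w.h.p. SAT if $\alpha u_*\le bL-C_0\log L$, and w.h.p. UNSAT if $\alpha u_*\ge bL+C_0\log L$. In this sense the capacity is*

$$\alpha_c=\Gamma\,\Big[\log\frac1\kappa+O\Big(\log\log\frac1\kappa\Big)\Big]\times\begin{cases}\sqrt{\pi/(8\kappa)}&\text{(real)},\\ 1/\kappa&\text{(complex)}.\end{cases} \tag{7}$$

*Moreover, $1\le\Gamma\le\sqrt{6/\pi}$ in the real case and $1\le\Gamma\le2$ in the complex case. Gaussian inputs attain the lower bounds. Inputs uniform in the cube $[-\sqrt3,\sqrt3]^m$, or in the polydisc $\{\max_j|x_j|\le\sqrt2\}$, attain the upper bounds.*

I use four published facts about an even isotropic log-concave density $f$ on $\mathbb R^n$.

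- **(F1)** One has $\sup f\le C^n$. This is the slicing theorem of Klartag and Lehec, in its form for densities [15].
- **(F2)** For $n\le2$ and $|y|\le1/9$, one has $|f(y)-f(0)|\le C|y|$ [16, Theorem 5.14].
- **(F3)** Some one-dimensional marginal is within total variation $\delta_n$ of the standard Gaussian, where $\delta_n\to0$ depends only on $n$ [17].
- **(F4)** Take $N\le e^{\sqrt n}$ independent samples. With probability at least $1-e^{-c\sqrt n}$, every matrix formed from $k$ of them has operator norm at most $C[\sqrt n+\sqrt k\log(2N/k)]$ [18, Theorem 3.6].

### A. Central sections

By (F2), for unit $w$ and small $t$,

$$\mathbb P(|x\cdot w|<t)=v_bt^b\,[f_w(0)+O(t)]. \tag{8}$$

For small $\delta$, let $\chi_\delta$ be the probability density on $\mathbb R^b$ proportional to $(\delta-|y|)_+$. Again by (F2), $\mathbb E\chi_\delta(x\cdot w)=f_w(0)+O(\delta)$. Since $\chi_\delta$ is $C\delta^{-3}$-Lipschitz and $\mathbb E|x\cdot(w-w')|\le|w-w'|$,

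$$|f_w(0)-f_{w'}(0)|\le C\delta+C\delta^{-3}|w-w'|. \tag{9}$$

The upper bounds on $\Gamma$ follow from the classical argument for minimal sections [19]. The density $f_w$ is even and log-concave, so it is bounded by $f_w(0)$. Among densities with this bound, the uniform one on a centred ball has the least second moment. The second moment is $1$, so $f_w(0)\ge1/\sqrt{12}$ for $b=1$ and $f_w(0)\ge1/(2\pi)$ for $b=2$. The cube and the polydisc give equality at $w=e_1$.

For the lower bound, (F3) provides directions along which $\operatorname{Re}(x\cdot w)$ is asymptotically Gaussian. By phase invariance and the Cramér–Wold theorem, so is $x\cdot w$. Testing against $\chi_\delta$ and letting $\delta\to0$ gives $f_w(0)\to g_b$ along these directions. Hence $\Gamma\ge1$. In particular, $c\epsilon^b\le u_*\le C\epsilon^b$.

### B. The SAT side

Let $e^1,\dots,e^k$ be the Gram–Schmidt orthonormalization of $w^1,\dots,w^k$. The vector $\sqrt b\,(x\cdot e^j)_{j\le k}$ is even, isotropic and log-concave in $\mathbb R^{bk}$, so its density is at most $C^{bk}$ by (F1). The triangular map from $(x\cdot e^j)_j$ to $(x\cdot w^j)_j$ has Jacobian $\prod_jD_j^b$. Thus (3) holds on the whole sphere, with $E=\{0\}$ and an absolute $K$.

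Let $\mathcal W$ be the cap of radius $L^{-4}$ around a direction with $f_w(0)\le f_*+1/L$. The sphere can be covered by $(3L^4)^{bm}$ such caps, so $\nu(\mathcal W)\ge(3L^4)^{-bm}$. By (8), and (9) with $\delta=1/L$,

$$u(w)\le u:=u_*(1+C/L)\qquad\text{on }\mathcal W .$$

Choose $\ell=L-\log(eKL)$, so that $\zeta=L^{-b}$. Take $\gamma=1$ and

$$\eta=(K\epsilon)^b\zeta+u^2\le Cu_*/L .$$

If $\alpha u_*\le bL-C_0\log L$ with $C_0$ large, then at every good time

$$-\frac1m\log\nu(A_t)\le b\log(3L^4)+\alpha u_*\Big(1+\frac CL\Big)+1\le b\ell .$$

Since $\mathbb E(X-u)^2\le\mathbb EX^2+u^2$, Lemma 1 verifies (5). Lemma 2 then gives $V\ge e^{-b\ell m}>0$ w.h.p.

### C. The UNSAT side

By monotonicity I may take $\alpha u_*=bL+C_0\log L$, so that $\log\alpha\le3L$ for small $\kappa$. Apply (F4) with $k=m$. W.h.p., for every vector $v$, fewer than $m$ inputs have $|x^\mu\cdot v|>CL|v|$.

Take a net of the sphere with mesh $\delta=\epsilon/(CL^2)$ and at most $(3/\delta)^{bm}$ points. If a solution exists, the nearest net point $w'$ has $|x^\mu\cdot w'|<\epsilon(1-1/L)$ for fewer than $m$ indices.

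For a fixed $w'$, the number of such indices is binomial. By (8), its mean is at least $\Lambda m$, where $\Lambda=bL+C_0\log L-C$. The Chernoff bound and a union bound give

$$\mathbb P(\mathrm{SAT})\le o(1)+\big[(3/\delta)^b\,\Lambda e^{1-\Lambda}\big]^m .$$

The logarithm of the bracket is at most $(2b+1-C_0)\log L+C$, which is negative for $C_0$ large. This proves Theorem 2. ∎

## V. Range of Gaussian universality

Let the entries of $x$ now be independent copies of a fixed real variable $\xi$, with mean $0$ and variance $1$. No density or higher moment is assumed. For $0<r\le1$, define

$$Q(r)=\mathbb P\big(|\sqrt{1-r^2}+rz|<\epsilon\big),\qquad S(r)=\log r+\alpha\log[1-Q(r)]. \tag{10}$$

Write $Q=Q(1)=\operatorname{erf}\sqrt{\kappa/2}$ and $\beta=\alpha Q$. The value $S(1)=\alpha\log\operatorname{erfc}\sqrt{\kappa/2}$ is the zero-overlap entropy given by the potential of [2]. Gaussian inputs have $\mathbb EV=(1-Q)^p$, so they satisfy $s_m\le S(1)+o(1)$ w.h.p. at every load.

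The point $r=1$ maximizes $S$ exactly when $\alpha\le\alpha_*(\kappa)$, where

$$\frac1{\alpha_*(\kappa)}=\sup_{0<r<1}\frac{\Delta(r)}{\log(1/r)},\qquad\Delta(r)=\log\frac{1-Q(r)}{1-Q}. \tag{11}$$

**Theorem 3.** *Let $\kappa$ be small.*

*(a) If $\alpha\le\alpha_*(\kappa)$, then $s_m\to S(1)$ in probability for every such law of $\xi$.*

*(b) If $\alpha\ge\alpha_*(\kappa)+C\sqrt\kappa$, then binary inputs have $s_m\ge S(1)+\delta_0$ w.h.p., for some $\delta_0=\delta_0(\alpha,\kappa)>0$.*

*(c) If $\beta\le2$, then binary inputs have $\max_rS(r)-C\kappa\le s_m\le\max_rS(r)+o(1)$ w.h.p.*

*Moreover, with $F(r)=r^{-1}e^{-(1-r^2)/(2r^2)}$,*

$$\alpha_*(\kappa)=\beta_*\sqrt{\frac{\pi}{2\kappa}}+O(1),\qquad\frac1{\beta_*}=\max_{0<r<1}\frac{1-F(r)}{\log(1/r)}. \tag{12}$$

Numerically, $\beta_*\approx1.118$, and the maximum is at $r\approx0.392$.

### A. The entropy for a general law

For finite $d\ge0$ and $a\in\mathbb R^d$ with $|a|<1$, put $r=\sqrt{1-|a|^2}$ and $h=\sum_{i\le d}a_i\xi_i$. With $z$ independent of $h$, define

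$$u_a=\mathbb P(|h+rz|<\epsilon),\qquad S_a=\log r+\alpha\log(1-u_a),\qquad\Sigma=\sup_{d,a}S_a .$$

**Proposition.** *For small $\kappa$, $\beta\le L/4$ and every law of $\xi$ as above, w.h.p.*

$$\Sigma-C\alpha\kappa e^{2\beta}-o(1)\le s_m\le\Sigma+o(1). \tag{13}$$

In this range the error $C\alpha\kappa e^{2\beta}$ is $O(L\sqrt\epsilon)$, and hence below $1/4$.

*Upper bound.* By Markov's inequality it is enough to bound $\mathbb EV=\int(1-u(w))^p\,d\nu$. Fix $d$ and $r_0>0$. Let $a(w)$ consist of the $d$ largest coordinates of $w$ in modulus, and let $r(w)$ be the norm of the rest.

The remaining coordinates are at most $d^{-1/2}$ in modulus. On $\{r(w)\ge r_0\}$, Lindeberg's theorem therefore gives $|u(w)-u_{a(w)}|\le\omega_d$, where $\omega_d\to0$ as $d\to\infty$, uniformly in $m$ and $w$. On the same set, $u_{a(w)}\le\mathbb P(|z|<\epsilon/r_0)<1$.

A union bound over the coordinate subspaces in (2) gives $\nu\{r(w)\le\rho\}\le\rho^me^{o(m)}$. Divide $[r_0,1]$ into finitely many intervals of logarithmic length at most $\delta$. Summing their contributions yields

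$$\limsup_m\frac1m\log\mathbb EV\le\max\{\log r_0,\ \Sigma+\delta+\omega_d'\},$$

with $\omega_d'\to0$. Let $d\to\infty$, then $\delta\to0$ and $r_0\to0$.

*Lower bound.* Consider the region

$$\mathcal W_a=\{w:\ |(w_1,\dots,w_d)-a|\le1/m,\ \ |w_i|\le m^{-1/3}\text{ for }i>d\}.$$

The first $d$ coordinates have density proportional to $(1-|y|^2)^{(m-d-2)/2}$. Given them, the second condition holds w.h.p. Thus $\nu(\mathcal W_a)=r^me^{o(m)}$. By Lindeberg's theorem, $u(w)=u_a+o(1)$ uniformly on $\mathcal W_a$.

To verify (3) I use Esseen's smoothing argument [20]. The function

$$\epsilon\int_{|t|\le1/\epsilon}(1-\epsilon|t|)e^{\mathrm ity}\,dt=\Big(\frac{\sin(y/2\epsilon)}{y/2\epsilon}\Big)^2$$

is non-negative, and exceeds $1/2$ for $|y|\le\epsilon$. If $\varphi$ is the characteristic function of $\xi$, the probability in (3) is therefore at most

$$(2\epsilon)^k\int_{[-1/\epsilon,1/\epsilon]^k}\ \prod_{i>d}\Big|\varphi\Big(\sum_{j\le k}t_jw_i^j\Big)\Big|\,dt .$$

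Every argument of $\varphi$ has modulus at most $k_mm^{-1/3}/\epsilon=o(1)$, and $|\varphi(s)|\le e^{-s^2/4}$ near $0$. The integral is then bounded by a Gaussian integral equal to $(4\pi)^{k/2}/\prod_jD_j$, with $E=\operatorname{span}(e_1,\dots,e_d)$. So (3) holds on $\mathcal W_a$ for large $m$, with $K=4\sqrt\pi$.

Since $\Sigma\ge S(1)\ge-\beta-1/2$, it suffices to consider $a$ with $S_a\ge-\beta-1$. Take $\ell=\beta+2$, so that $\zeta=K\epsilon e^{\beta+3}\le1/4$. Then $u_a\le\epsilon/r\le\zeta$.

Choose $u=u_a$, $\eta=2\zeta^2$ and any $\gamma\in(0,1/4]$. Since $2\alpha\eta=C\alpha\kappa e^{2\beta}\le1/4$, every good time has $\nu(A_t)\ge e^{-\ell m}$. Lemmas 1 and 2 give $s_m\ge S_a-2\alpha\eta-\gamma-o(1)$ w.h.p. Let $\gamma\to0$ and optimize over $a$. ∎

### B. Binary inputs are extremal

Let $\phi$ be the standard Gaussian density. Symmetrizing the integral for $u_a$ gives

$$u_a=\int_{-\epsilon/r}^{\epsilon/r}\phi(s)\,\mathbb E\,\psi_s(h^2/r^2)\,ds,\qquad\psi_s(y)=e^{-y/2}\cosh(s\sqrt y). \tag{14}$$

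For $y\ge0$, the function $G(y)=\cosh(s\sqrt y)$ satisfies $G''\ge0$ and $G'\le s^2G/2$. Hence, for $|s|\le1/2$,

$$\psi_s''=e^{-y/2}\big(G/4-G'+G''\big)>0 .$$

Since $\mathbb Eh^2=1-r^2$, Jensen's inequality gives $u_a\ge Q(r)$ whenever $r\ge2\epsilon$. Binary inputs with $d=1$ give $u_a=Q(r)$.

For $\beta\le2$ one has $S(1)>-3$, so the values $r<e^{-3}$ cannot contribute to either supremum below. Therefore

$$\Sigma\le\max_rS(r)\quad\text{for }\beta\le2,\ \text{ with equality for binary inputs.} \tag{15}$$

Next I prove (12). By (14), $Q(r)$ is the integral over $|y|<\epsilon$ of a function that is even in $y$ and smooth in $(r,y)$ for $r\in[e^{-3},1]$. Its value at $y=0$ is $\phi(0)F(r)$. Thus $Q(r)/Q=F(r)+O(\kappa)$ on this interval, and the same estimate holds for the first derivatives. Integrating $\Delta'$ from $r$ to $1$ gives

$$\frac{\Delta(r)}{\log(1/r)}=Q\,[R(r)+O(\epsilon)],\qquad R(r)=\frac{1-F(r)}{\log(1/r)}.$$

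For $r<e^{-3}$, the left side is at most $Q/2$ and $R(r)\le1/3$. Also $R(0.4)>0.89$, while $R(r)\to0$ as $r\to1$ because $F'(1)=0$. Hence $1/\alpha_*=Q[1/\beta_*+O(\epsilon)]$. This proves (12) and shows that $\alpha_*Q<2$.

It also shows that the supremum in (11) is attained at some $r_\kappa\ge e^{-3}$ that stays bounded away from $1$. Consequently $\Delta(r_\kappa)\ge c\epsilon$, and for $\alpha\ge\alpha_*$,

$$S(r_\kappa)-S(1)=(\alpha-\alpha_*)\Delta(r_\kappa)\ge c\epsilon(\alpha-\alpha_*). \tag{16}$$

### C. A sharper lower bound

The error in (13) is too large for Theorem 3. I reduce it by controlling the overlaps. Let $\beta\le2$, and consider two cases together:

- **Case I.** The law is arbitrary, $d=0$ and $r=1$. Set $j=2$.
- **Case II.** The inputs are binary, $d=1$ and $r\in[e^{-3},1]$. Set $j=1$.

In both cases $u:=u_a=Q(r)$. Since $F\le1$, one has $\alpha u/(1-u)^2\le3$.

For $w,w'\in\mathcal W_a$, let $q$ be the cosine between their last $m-d$ coordinates. By the bivariate Lindeberg theorem, both violate a fresh constraint with probability $u^2+H(q)+o(1)$, uniformly in the pair. Here

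$$H(q)=\mathbb P(z\in I,\ z'\in I)-u^2,$$

where $z,z'$ are standard Gaussians with correlation $q$, and $I=\{s:|\sqrt{1-r^2}+rs|<\epsilon\}$. In case II the two signs of $\xi_1$ give the same probability.

Always $|H|\le u$. Define $q_1>0$ by $1-q_1^2=e^{-8}$. For $|q|\le q_1$, the first two $q$-derivatives of the bivariate Gaussian density are bounded. Moreover $|I|^2\le C\kappa$, $H(0)=0$, and $H$ is even in case I. As $\alpha\le C/\epsilon$, there are absolute constants $C_1,C_2$ such that

$$|H(q)|\le C_1\kappa|q|^j\quad(|q|\le q_1),\qquad \frac{\alpha C_1\kappa}{(1-u)^2}\le C_2\epsilon. \tag{17}$$

In case I, take any $\delta\in(0,1/2)$. In case II, take $\delta=80C_2\epsilon$. For small $\kappa$, both choices give $C_2\epsilon|q|^j\le q^2/80$ whenever $|q|\ge\delta$.

Let $B_t$ be the $\nu\otimes\nu$ measure of the pairs in $A_t\times A_t$ with $|q|\ge\delta$. A given pair survives $t\le p$ constraints with probability at most

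$$(1-u)^{2t}\exp\Big[\frac{\alpha m|H(q)|}{(1-u)^2}+o(m)\Big].$$

For a uniform pair in $\mathcal W_a$, the event $|q|>q_1$ has probability at most $e^{-4m+o(m)}$. On this event the exponential above is at most $e^{3m+o(m)}$. On $\delta\le|q|\le q_1$, the density of $q$ is at most $e^{-mq^2/2+o(m)}$, and the exponential is at most $e^{mq^2/80+o(m)}$. Hence

$$\mathbb EB_t\le\nu(\mathcal W_a)^2(1-u)^{2t}e^{-\delta^2m/4+o(m)}.$$

By Markov's inequality and a union bound, w.h.p. all the events

$$\mathcal G_t=\{B_t\le\nu(\mathcal W_a)^2(1-u)^{2t}e^{-\delta^2m/5}\}$$

hold.

Now take $\eta=C_1\kappa\delta^j$ and $\gamma=\delta^2/40$. By (17), $2\alpha\eta\le\delta^2/40$. So at a good time

$$\nu(A_t)\ge\nu(\mathcal W_a)(1-u)^te^{-\delta^2m/20}\ge e^{-7m}.$$

If $\mathcal G_t$ also holds, the fraction of pairs in $A_t\times A_t$ with $|q|\ge\delta$ is at most $e^{-\delta^2m/10}$. Up to $o(1)$, the quantity $\mathbb E(X-u)^2$ is the average of $H(q)$ over $A_t\times A_t$. It is therefore at most $\eta+o(1)$.

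The first condition in (5) holds throughout $\mathcal W_a$, and Lemma 1 with $\ell=7$ supplies the last one. Lemma 2 gives, w.h.p.,

$$s_m\ge S(r)-\delta^2/20-o(1). \tag{18}$$

### D. Proof of Theorem 3

For (a), the upper bound follows from (13) and (15). The lower bound is (18) in case I, where $\delta$ is arbitrarily small.

For (c), use the same upper bound, and (18) in case II at a maximizer of $S$. There $\delta^2=O(\kappa)$.

For (b) there are three ranges of the load. In the last two I use $S(1)\le-\beta$.

- If $\beta\le2$, then (c) and (16) give $s_m-S(1)\ge c\epsilon(\alpha-\alpha_*)-C\kappa$. This is positive once $\alpha-\alpha_*$ exceeds a large constant times $\epsilon$.
- If $2\le\beta\le L/4$, use $F(0.4)<0.185$ to get $\Sigma\ge S(0.4)\ge\log0.4-0.19\beta$. By (13), $s_m\ge-1.17-0.19\beta>-\beta$.
- If $\beta\ge L/4$, then $\alpha\le C\beta e^{4\beta}$, so (6) gives $s_m\ge-C-\frac12\log\beta$. This exceeds $-\beta$ because $L$ is large. ∎

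## VI. Meaning of the breakdown

In the present normalization, the expansion in [2] discards multi-replica sums such as $\sum_iw_i^1w_i^2w_i^3w_i^4$. These vanish for spread-out weights, but they are of order one on $\mathcal W_a$ when $a\ne0$. Such a region is exponentially small, yet its weights can violate fewer constraints.

Theorem 3 says that this gain never pays for the lost volume up to the load $\alpha_*$, whatever the law of the entries. For binary inputs it pays from $\alpha_*+C\sqrt\kappa$ onward. Near that load, the weights used in the proof carry about $85\%$ of their squared norm on one coordinate.

In the regime of Theorem 3(b), typical solutions are indeed localized. By Lindeberg's theorem, for small enough $\rho>0$ the expected volume of the solutions with $\max_i|w_i|\le\rho$ is at most $e^{m[S(1)+\delta_0/2]}$. So w.h.p. all but an exponentially small fraction of the solutions have a coordinate larger than $\rho$ in modulus. Binary *weights* cannot localize, in agreement with [8].

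Three questions are left open: the exact capacity for binary inputs at $\kappa>1$, the range of universality when $\kappa$ is not small, and the corresponding statements for the labelled volume $V'$ of [2].
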